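# Sharp Stability for Gaussian Deconvolution of Log-Concave Laws, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Gaussian smoothing of an isotropic log-concave law on $\mathbb R^d$ is within $\varepsilon$ per coordinate of the smoothing of a reference with two-sided curvature bounds. Put $L=\log(1/\varepsilon)$. We prove that the Wasserstein distance and the relative entropy between the inputs are at most of order
$$\frac{d}{L\sqrt{d+L}}\qquad\text{and}\qquad\frac{d^2}{L(d+L)},$$
with constants independent of $d$. Both orders are attained at the Gaussian reference for every $d$ and $\varepsilon$, and at every reference when $d$ exceeds a constant multiple of $L$. Thus the exponent $3/2$, which is sharp in each fixed dimension, changes to $1$ in high dimension. The upper bounds rest on a new smoothing inequality for relative entropy. It also reverses Talagrand's inequality: for isotropic log-concave laws, $D\le C\min\{\sqrt d\,W_2,(dW_2^2)^{2/3}\}$, and this is optimal in every dimension and at every distance. The extremal laws are built from the Voronoi cells of lattices with dense duals. As a special case we obtain sharp stability of Gaussian extremality for MMSE and mutual information.

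**Keywords.** Gaussian deconvolution; log-concavity; high dimension; relative entropy; reverse transport inequality.

**2020 Mathematics Subject Classification.** 60E15, 52A23, 94A17, 62G07.

## 1 Introduction

How much does the output of a Gaussian channel reveal about a log-concave input? Schubr [1] answered this in each fixed dimension, near a reference with two-sided curvature bounds. Output accuracy $e^{-L}$ determines the input to Wasserstein accuracy of order $L^{-3/2}$. His exponent does not involve the dimension, so one might expect it to describe the error per coordinate in high dimension too. We show that it does not.

We determine the modulus as a function of both $d$ and $L$, for three losses. Up to constants independent of the dimension, the worst input error is as follows.

| Loss | $d\le L$ | $d\ge L$ |
|---|---|---|
| Wasserstein distance | $d\,L^{-3/2}$ | $\sqrt d\,L^{-1}$ |
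| Relative entropy | $d^2L^{-2}$ | $d\,L^{-1}$ |
| Total variation | $d\,L^{-1}$ | $1$ |

Products of one-dimensional alternatives reach only Wasserstein distance $\sqrt d\,L^{-3/2}$. They miss the true order by the factor $\sqrt{\min(d,L)}$.

The results are in Section 2. Sections 3–8 prove the upper bounds, Section 9 constructs the alternatives, and Section 10 treats inputs with arbitrary moments.

### Relation to previous work

The proof in [1] uses pointwise density estimates on a growing ball, following Eldan and Klartag [2]. Its constants and its smallness threshold depend on $d$ in an unspecified way. Calmon, Polyanskiy and Wu [3] prove logarithmic stability of Gaussian extremality for scalar channels. Bobkov, Chistyakov and Götze [4] prove entropic stability in Cramér's theorem for regularized scalar summands.

Without a shape constraint, no modulus can be uniform in the dimension. By channel resolvability [5], the uniform law on $e^{Rd}$ independent Gaussian points has an asymptotically Gaussian output when $R$ exceeds capacity. Its Wasserstein distance from the Gaussian is nevertheless at least $e^{-R}\sqrt d$.

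The usual upper bounds for entropy in terms of transport require finite Fisher information [6] or regular scores [7]. Both exclude uniform laws on convex bodies. For isotropic log-concave laws, Meckes and Meckes [8] obtain
$$D\le C\max\{\log^2(d/\delta),\,d\log(d+1)\}\,\delta,$$
where the total variation distance $\delta$ to the Gaussian is at most $C\sqrt{dW_1}$. Our Corollary 2.3 gives the optimal comparison with $W_2$.

At the largest distance, that corollary says $D\le Cd$. This is the entropic form [9] of the slicing theorem of Klartag and Lehec [10], so some input of that depth is needed. We use the Kannan–Lovász–Simonovits (KLS) theorem, proved by Bizeul, Klartag and Lehec [11] from a criterion of Song and Zhang; see also [12]. It enters only in Section 5. The bound $W_2\le C\sqrt d/L$ does not use it.

Several tools come from earlier work. Lemma 4.1 extends the Rayleigh-quotient monotonicity of Klartag and Putterman [13] to relative scores, by the logarithmic convexity method of Agmon and Nirenberg [14]. Tracking posterior covariance eigenvalues through third moments comes from stochastic localization [15, 16]; we apply it to the small eigenvalues. The change of variables in Lemma 6.1(iii) is of the kind used in [17]. Part (ii) of that lemma is related to the Poincaré inequality for convex influences [18]. That Gaussian noise flattens a lattice with no short dual vector is the principle behind the smoothing parameter [19].

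### The proof mechanism

Run both laws under the heat flow. The exponential decay rate of their relative Fisher information is almost nonincreasing. Output accuracy $e^{-L}$ therefore forces their relative entropy to decay on the time scale $1/L$.

The main analytic step is an opposing estimate. A log-concave law keeps a fixed fraction of its relative entropy until time $t$, up to an error $\min\{td,t^2d^2\}$. Where the posterior is nearly Gaussian, we prove this by comparing the smoothed and unsmoothed densities pointwise. Elsewhere we change variables by the posterior mean and control its Jacobian. Taking $t\asymp1/L$ gives the upper bounds.

For sharpness we use that log-concavity restricts the Hessian of a perturbation on one side only. The squared distance to a lattice satisfies such a one-sided bound. In dimension $d\le L$, a good lattice yields a perturbation of size $d/L$ whose frequencies all have length at least $\sqrt L$. A single cosine allows only size $1/L$.

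## 2 Model and main results

Let $\gamma_t$ be the density of $N(0,tI)$ on $\mathbb R^d$, and put $\gamma=\gamma_1$. Let $\mathcal C_d$ be the set of log-concave densities with mean zero and identity covariance. We write $D(\cdot\|\cdot)$ for relative entropy, $\mathrm{TV}\in[0,1]$ for total variation, and $\|\cdot\|$ for the Hilbert–Schmidt norm.

The reference is a probability density
$$\varrho=e^{-U},\qquad U\in C^2(\mathbb R^d),\qquad \beta^{-1}I\le\nabla^2U\le\beta I,\qquad\beta\ge1.\tag{1}$$
For a log-concave density $f$ put $p_t=f*\gamma_t$ and $q_t=\varrho*\gamma_t$.

Fix $\sigma>0$ and let $Y=X+\sigma G$, with $X\sim f$ and $G\sim\gamma$ independent. Let $m_f$ and $m_\varrho$ be the posterior means under the two priors. We consider three observations, each normalized per coordinate:
$$
\begin{gathered}
\mathcal O_W(f)=\frac{W_1(p_{\sigma^2},q_{\sigma^2})}{\sqrt d},\qquad
\mathcal O_D(f)=\frac{D(p_{\sigma^2}\|q_{\sigma^2})}{d},\\
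\mathcal O_R(f)=\frac{\mathbb E|X-m_\varrho(Y)|^2-\mathbb E|X-m_f(Y)|^2}{d}.
\end{gathered}
$$
The positive constants $c,C,\kappa,L_0$ depend at most on $\beta$ and $\sigma$, and **never on $d$**. The values of $c,C$ may change between occurrences.

**Theorem 2.1 (Sharp moduli in every dimension).** *Let $\varrho\in\mathcal C_d$ satisfy (1). Let $0<\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$. If $f\in\mathcal C_d$ and any one of the three observations is at most $\varepsilon$, then*
$$
W_2(f,\varrho)\le\frac{Cd}{L\sqrt{d+L}},\qquad
D(f\|\varrho)\le\frac{Cd^2}{L(d+L)},\qquad
\mathrm{TV}(f,\varrho)\le\frac{Cd}{d+L}.\tag{2}
$$
*Conversely, assume one of the following:*

*(a) $d\ge\kappa L$;*

*(b) $\varrho$ is the convolution of a probability law with $\gamma_{1/\beta}$, as is the case for $\varrho=\gamma$.*

*Then some $f\in\mathcal C_d$ has all three observations at most $\varepsilon$ and satisfies all three reverse inequalities in (2), with $c$ in place of $C$.*

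Thus (2) is optimal on the class (1) for every pair $(d,\varepsilon)$. For an individual reference satisfying neither (a) nor (b), we do not claim a matching dependence on $d$.

The analytic core is an inequality that assumes nothing about the observations.

**Theorem 2.2 (Entropic smoothing inequality).** *Let $f,\varrho\in\mathcal C_d$, with $\varrho$ satisfying (1). For $0<t\le1$,*
$$D(f\|\varrho)\le C\big[D(p_t\|q_t)+\min\{td,\ t^2d^2\}\big],\tag{3}$$
*where $C$ depends only on $\beta$.*

**Corollary 2.3 (Reverse Talagrand inequality).** *Under the same hypotheses, with $r=W_2(f,\varrho)$,*
$$D(f\|\varrho)\le C\min\{\sqrt d\,r,\ (dr^2)^{2/3}\}.$$
*For every $d\ge1$ and $0<r\le\sqrt d$, with universal constants,*
$$\sup\{D(f\|\gamma):f\in\mathcal C_d,\ W_2(f,\gamma)\le r\}\asymp\min\{\sqrt d\,r,\ (dr^2)^{2/3}\}.$$

**Corollary 2.4 (Unrestricted log-concave inputs).** *The Wasserstein and total variation bounds in (2) hold for every log-concave density $f$ and every reference satisfying (1), whatever their means and covariances. So does the entropy bound when $d\le L$.*

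Some condition is needed for the entropy bound in high dimension. Shrinking one coordinate of $\gamma$ makes $D(f\|\gamma)$ arbitrarily large while $\mathcal O_D(f)\le C/d$.

**Corollary 2.5 (MMSE and capacity gaps).** *Fix $s>0$. For $X\sim f\in\mathcal C_d$, let $\mathrm{gap}(X)$ be either of*
$$\frac d{1+s}-\mathbb E\big|X-\mathbb E[X\mid\sqrt sX+G]\big|^2,\qquad \frac d2\log(1+s)-I(X;\sqrt sX+G).$$
*Over all inputs with $\mathrm{gap}(X)\le\varepsilon d$, the suprema of the three losses relative to $\gamma$ have exactly the orders in (2). The constants depend only on $s$. In particular,*
$$\mathrm{gap}(X)\ge d\exp\big(-C_s\,d/D(f\|\gamma)\big).$$

*Proof.* For $\varrho=\gamma$ and $\sigma^2=1/s$, the two gaps are $d\,\mathcal O_R(f)$ and $d\,\mathcal O_D(f)$. Apply Theorem 2.1. The last display rearranges $D\le Cd/L$. When the gap exceeds $d/e$, it follows from $D\le Cd$, which Corollary 2.3 provides. □

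## 3 Classical heat-flow identities

In Sections 3–7, $\varrho$ is centered and satisfies (1), $f$ is any log-concave density, and constants depend only on $\beta$. Put
$$\ell_t=\log p_t,\quad k_t=\log q_t,\quad w_t=\ell_t-k_t,\quad u=\nabla w_t,\quad H=-\nabla^2\ell_t,\quad K=-\nabla^2k_t.$$
We often omit $t$. Now $Y=X+\sqrt t\,G$, and functions of $y$ inside an expectation are evaluated at $Y$. Define
$$D(t)=D(p_t\|q_t),\quad J(t)=\mathbb E|u|^2,\quad Q(t)=\mathbb E\|K-H\|^2,\quad F(t)=\mathbb E|\nabla\ell|^2=\mathbb E\operatorname{tr}H.$$

The posterior $\pi_y$ of $X$ given $Y=y$ is log-concave. It has mean $m(y)=y+t\nabla\ell(y)$ and covariance $tA(y)$, where
$$A=I-tH=\nabla m.$$
In particular $d\,\mathcal O_R(f)=\sigma^4J(\sigma^2)$. The Brascamp–Lieb and Cramér–Rao inequalities give
$$0<A\le I,\qquad(\beta+t)^{-1}I\le K\le\beta I,\qquad\beta^{-1}I\le\operatorname{Cov}\varrho\le\beta I.\tag{4}$$
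We use de Bruijn's identity, the transport and logarithmic Sobolev inequalities for $q_t$ [6, 20], and the bound obtained from convexity of relative entropy:
$$D'=-\tfrac12J,\qquad W_2(p_t,q_t)^2\le2(\beta+t)D(t)\le(\beta+t)^2J(t),\qquad D(t+s)\le\frac{W_2(p_t,q_t)^2}{2s}.\tag{5}$$
Integration by parts gives $J=F-2\mathbb E\operatorname{tr}K+\mathbb E|\nabla k|^2$, so
$$F\le J+2\beta d.\tag{6}$$
Borell's lemma [21] states that $\mathbb E|Z|^4\le C(\mathbb E|Z|)^4$ for every log-concave vector $Z$, with $C$ universal.

Call $(f,\varrho)$ *regular* if both densities are convolutions of log-concave densities with some $\gamma_\eta$. For a regular pair, on bounded time intervals starting at $0$, all spatial derivatives of $\ell,k$ of order at least two are bounded. Indeed, they are expressed by cumulants of log-concave posteriors with bounded covariance. Also $A\ge\frac{\eta}{t+\eta}I$, and $p_t$ has exponential tails. This justifies the differentiations and integrations by parts below.

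It suffices to prove Propositions 4.2 and 7.1 for regular pairs. In general, apply them to $(p_\eta,q_\eta)$ with $2\beta$ in place of $\beta$, and let $\eta\downarrow0$. The passage to the limit uses that $D$ and $J$ are nonincreasing (Lemma 4.1) and that relative entropy is lower semicontinuous. **The proofs in Sections 3–7 therefore assume regularity.**

Put $\mathcal L=\Delta+\nabla\ell\cdot\nabla$ and $\mathcal P=\partial_t-\frac12\Delta-\nabla\ell\cdot\nabla$, both acting componentwise. Both $\ell$ and $k$ solve $\partial_tv=\frac12\Delta v+\frac12|\nabla v|^2$. Differentiating these equations, and using $\mathbb E\mathcal Lv=0$ for a test function $v$, we get
$$\frac d{dt}\mathbb Ev=\mathbb E\mathcal Pv,\qquad\mathcal Pu=-Ku,\qquad\mathcal PH=-H^2,\qquad\mathcal P\nabla v=\nabla\mathcal Pv-H\nabla v.\tag{7}$$
The integrated Bochner formula is
$$\mathbb E(\mathcal Lv)^2=\mathbb E\|\nabla^2v\|^2+\mathbb E\langle H\nabla v,\nabla v\rangle.\tag{8}$$

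**Lemma 3.1.** *For $0\le s\le t$,*
$$W_2(p_s,q_s)\le W_2(p_t,q_t)+\frac12\int_s^t\sqrt J,\qquad W_2(p_s,p_t)\le\frac12\int_s^t\sqrt F.$$

*Proof.* The flows $\dot\xi=-\frac12\nabla\ell(\xi)$ and $\dot\xi'=-\frac12\nabla k(\xi')$ transport $p$ and $q$. The second inequality follows by integrating the speed. For the first, couple the flows optimally at time $t$. Concavity of $k$ makes the time derivative of $|\xi-\xi'|$ at least $-\frac12|u(\xi)|$. Integrate and take $L^2$ norms. □

## 4 Decay at the observable rate

**Lemma 4.1.** *If $f\ne\varrho$, then $J>0$ and*
$$Q\le-J'\le Q+2\beta J,\qquad Q'\le\beta^2J,\qquad(Q/J)'\le\beta^2.$$
*Consequently, for $0<t\le1$,*
$$D(t)+tJ(t)+t^2Q(t)\le CD(t/4).\tag{9}$$

*Proof.* Gaussian convolution is injective, so $J>0$. Since $\mathcal P(v^2)=2v\mathcal Pv-|\nabla v|^2$ and $\nabla u=K-H$, (7) gives $J'=-Q-2\mathbb E\langle Ku,u\rangle$. This proves the first assertion.

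By (7), (8) and $H\ge0$,
$$
\begin{aligned}
\frac d{dt}\mathbb E|\nabla v|^2&=-\mathbb E\|\nabla^2v\|^2-2\mathbb E\langle H\nabla v,\nabla v\rangle+2\mathbb E\,\nabla v\cdot\nabla\mathcal Pv\\
&\le-\mathbb E(\mathcal Lv)^2-2\mathbb E[\mathcal Lv\,\mathcal Pv].
\end{aligned}
$$
Sum over the components of $u$. Let $(\cdot,\cdot)$ be the inner product of $L^2(p_t)$ and put $z=\mathcal Lu-2Ku$. Then
$$J'=(u,z),\qquad Q'\le-(\mathcal Lu,z)\le(Ku,Ku)\le\beta^2J.$$
With $\lambda=Q/J$, the field $e=\mathcal Lu+\lambda u$ is orthogonal to $u$. Hence
$$J\lambda'=Q'-\lambda J'\le-(e,z)=-(e,e)+2(e,Ku)\le\beta^2J.$$

For (9), monotonicity of $J$ gives $tJ(t)\le4D(t/2)$. Averaging $Q(t)\le Q(s)+\beta^2tJ(t/2)$ over $s\in[t/2,t]$ gives $tQ(t)\le CJ(t/2)$. □

**Proposition 4.2.** *Suppose $J(1)\le de^{-L}$ with $L\ge L_0(\beta)$, and put $\zeta=de^{-L/2}$. Then*
$$D(t)\le e^{-Lt/3}D(0)+C\zeta\qquad(0\le t\le1),\tag{10}$$
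$$W_2(f,\varrho)\le C\sqrt{D(0)/L}+C\sqrt\zeta,\qquad W_2(f,\varrho)\le C\sqrt d/L.\tag{11}$$

*Proof.* Assume $f\ne\varrho$. For $t\le1$, Lemma 4.1 gives
$$\log\frac{J(t)}{J(1)}\le\frac{Q(t)}{J(t)}+3\beta^2.$$
If $J(t)>\zeta$, it follows that $Q(t)/J(t)\ge L/3$. In all cases,
$$L\,(J-\zeta)\le3Q\le-3J'\qquad\text{on }[0,1].\tag{12}$$
Integrate over $[t,1]$ and use $D(1)\le C\zeta$. The result is $D\le-\frac3LD'+C\zeta$, which implies (10).

Equation (12) also gives $J(t)\le e^{-L(t-s)/3}J(s)+\zeta$ for $s\le t\le1$. Take $s=6/L$. Lemma 3.1 and (5) yield
$$W_2(p_s,q_s)\le3\sqrt{J(s)}/L+C\sqrt\zeta.\tag{13}$$
Since $sJ(s)\le\int_0^sJ\le2D(0)$, Lemma 3.1 on $[0,s]$ and Cauchy–Schwarz prove the first part of (11).

For the second, $K\ge0$ and $0\le H\le I/t$ give
$$Q\le\mathbb E\|K\|^2+\mathbb E\|H\|^2\le\beta^2d+F/t.$$
At time $s$, (6) and (12) now imply
$$LJ(s)\le3\beta^2d+\tfrac L2\big(J(s)+2\beta d\big)+L\zeta.$$
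Thus $J(s)+F(s)\le Cd$. By (7), $F'=-\mathbb E\|H\|^2\ge-F/t$, so $F(t)\le Cds/t$ for $t\le s$. Lemma 3.1 gives $W_2(f,p_s)\le Cs\sqrt d$. The Fisher information of $q_t$ is at most $\beta d$, so also $W_2(\varrho,q_s)\le Cs\sqrt d$. Combine these with (13). □

## 5 Thin directions of the posterior

In Sections 5–7 we also assume
$$|\mathbb E_fX|\le1,\qquad(2\beta)^{-1}I\le\operatorname{Cov}f\le2\beta I,\tag{14}$$
and put $t_1=1/(4\beta)$. The KLS theorem [11, Theorem 1.1] provides a universal $C_0$ such that
$$\operatorname{Var}_\mu v\le C_0\,\|\operatorname{Cov}\mu\|_{\rm op}\int|\nabla v|^2d\mu\tag{15}$$
for every log-concave probability $\mu$ and every locally Lipschitz $v\in L^2(\mu)$.

Let $B=-\log\det A\ge0$. This is comparable to $\operatorname{tr}(I-A)=t\operatorname{tr}H$ unless $A$ has very small eigenvalues. We show that those eigenvalues are controlled by the smoothed relative entropy.

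**Proposition 5.1.** *There is a function $\psi\ge0$, depending only on $\beta$, such that for $0<t\le t_1$,*
$$B\le Ct\operatorname{tr}H+\operatorname{tr}\psi(A),\qquad\Psi(t):=\mathbb E\operatorname{tr}\psi(A)\le CD(t/4).$$

*Proof.* **The cutoff.** For $t\le1$, the Poincaré constant of $p_t$ is at most $P=C_0(2\beta+1)$. For a unit vector $\theta$, we have $\nabla(\theta\cdot m)=A\theta$ and $A^2\le A$. The standard variance decomposition gives
$$\operatorname{Var}(\theta\cdot X)=t\,\mathbb E\langle A\theta,\theta\rangle+\operatorname{Var}(\theta\cdot m(Y))\le(1+P)\,\mathbb E\langle A\theta,\theta\rangle.$$
Hence $\mathbb EA\ge2a_0I$, where $a_0=[4\beta(1+P)]^{-1}$.

Choose a smooth $\psi$ on $(0,\infty)$ that vanishes on $[a_0,\infty)$ and satisfies $0\le\psi''(a)\le a^{-2}$, with $\psi''(a)=a^{-2}$ on $(0,a_0/2]$. Then $\psi\ge0$, $-1/a\le\psi'(a)\le0$, and
$$-\log a\le C(1-a)+\psi(a)\qquad(0<a\le1).$$
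This proves the pointwise assertion. The divided differences of $\psi'$ and $\psi$ satisfy
$$0\le\psi'[a,a']\le\frac1{aa'},\qquad\psi[a,a']^2\le\frac1{aa'},\tag{16}$$
because the average of $x^{-2}$ between $a$ and $a'$ is $1/(aa')$. Both vanish when $a,a'\ge a_0$.

Let $\nu(y)$ count the eigenvalues of $A(y)$ below $a_0$. A corresponding unit eigenvector $\theta$ has $\langle(H-K)\theta,\theta\rangle\ge\frac1{2t}-\beta\ge\frac1{4t}$. Therefore
$$\mathbb E\nu\le16t^2Q(t).\tag{17}$$

**Third moments.** Fix $y$ and use a basis diagonalizing $A(y)$, with eigenvalues $a_1,\dots,a_d$. Let $Z$ be the isotropic normalization of $\pi_y$. Differentiating the posterior covariance gives
$$\partial_lA_{ij}=t^{-1/2}\sqrt{a_ia_ja_l}\ \mathbb E Z_iZ_jZ_l.$$
For $M=\mathbb E[Z_iZZ^\top]$, (15) gives $\|M\|^2=\operatorname{Cov}(Z_i,Z^\top MZ)\le2\sqrt{C_0}\|M\|$. As $a_l\le1$, for each $i$ we have
$$\sum_{j,l}\frac{(\partial_lA_{ij})^2}{a_ia_j}\le\frac{4C_0}t.$$
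Together with (16), this gives
$$\sum_{i,j,l}\big(\psi'[a_i,a_j]+\psi[a_i,a_j]^2\big)(\partial_lA_{ij})^2\le\frac{C\nu}t.\tag{18}$$

**The bound at $t_1$.** Take $t=t_1$ and put $S=\mathbb E\psi(A)$. The entries of $\partial_l\psi(A)$ are $\psi[a_i,a_j]\partial_lA_{ij}$. So the Poincaré inequality for $p_{t_1}$ and (18) give
$$\mathbb E\|\psi(A)-S\|^2\le C\,\mathbb E\nu.$$
Let $\Pi$ be the spectral projection of $A$ onto $[a_0,1]$. Then $\Pi\psi(A)=0$ and $\mathbb E\Pi\ge\mathbb EA-a_0I\ge a_0I$. Thus
$$a_0\|S\|^2\le\mathbb E\|\Pi S\|^2\le\mathbb E\|\psi(A)-S\|^2.$$
It follows that $\mathbb E\|\psi(A)\|^2\le C\,\mathbb E\nu$. The rank of $\psi(A)$ is at most $\nu$. Cauchy–Schwarz, (17) and (9) therefore give
$$\Psi(t_1)\le C\,\mathbb E\nu\le CD(t_1/4).$$

**Smaller times.** By (7), $\mathcal PA=-HA$. The second-derivative formula for a trace function gives
$$\mathcal P\operatorname{tr}\psi(A)=-\operatorname{tr}[\psi'(A)HA]-\frac12\sum_{i,j,l}\psi'[a_i,a_j](\partial_lA_{ij})^2\ge-\frac{C\nu}t,$$
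since the first term is nonnegative. By (17), $-\Psi'(t)\le CtQ(t)\le-CtJ'(t)$. Integration by parts on $[t,t_1]$ and (9) give
$$\Psi(t)\le\Psi(t_1)+C\big(tJ(t)+2D(t)\big)\le CD(t/4).\qquad\square$$

## 6 Pointwise bounds from the posterior

Put
$$b(y)=t\operatorname{tr}H(y)+t|\nabla\ell(y)|^2,\qquad\Gamma(y)=\log f(m(y))-\ell(y).$$

**Lemma 6.1.** *The following hold with a universal $C$.*

*(i) For all $x,y$, $\ \log f(x)\le\log f(m(y))+\nabla\ell(y)\cdot(x-m(y))+b(y)$.*

*(ii) If $b(y)\le1/200$, then $|\Gamma(y)|+|\log f(y)-\ell(y)|\le Cb(y)$.*

*(iii) For every Borel set $S$, $\ \mathbb E\big[e^{\Gamma-B}\mathbf 1_{\{m(Y)\in S\}}\big]\le\int_Sf$.*

*Proof.* Fix $y$. Put $v=\sqrt t\,\nabla\ell(y)$ and $T=\operatorname{tr}(I-A(y))$, so that $b=T+|v|^2$. Under $\pi_y$, the centered vector $\xi=(X-m)/\sqrt t$ has covariance $A$ and density $e^{-V}\gamma$, where
$$V(z)=\ell(y)-\log f(m+\sqrt t\,z)+v\cdot z+\tfrac12|v|^2$$
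is convex. In the proofs of (i) and (ii), expectations refer to $\xi$.

Integration by parts gives $\mathbb E\nabla V(\xi)=0$ and $\mathbb E\,\xi\cdot\nabla V(\xi)=T$. Averaging the tangent planes of $V$, we find
$$V_*:=\inf V\ge\mathbb EV(\xi)-T\ge V(0)-T.\tag{19}$$
This is (i).

Suppose $b\le1/200$. Every marginal $\theta\cdot\xi$ with $|\theta|=1$ is centered and log-concave, with variance at least $1/2$. Its density is at most $\sqrt2$, and it is nonnegative with probability at least $1/e$ [22, Lemmas 5.4 and 5.5]. Hence $\Pr(\theta\cdot\xi\ge1/10)\ge1/5$.

For $|z|\le1/10$, convexity gives $V\ge V(z)$ on a half-space with $z$ on its boundary. This half-space has probability at least $1/5$. Since $\mathbb E(V(\xi)-V_*)\le T$ by (19),
$$0\le V(z)-V_*\le5T\qquad(|z|\le1/10).\tag{20}$$
For any $x$, maximize $\nabla V(x)\cdot z\le\nabla V(x)\cdot x+V(z)-V(x)$ over this ball. We get
$$\tfrac1{10}|\nabla V(x)|\le x\cdot\nabla V(x)+5T,$$
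so $\mathbb E|\nabla V(\xi)|\le60T$. The Gaussian $L^1$ Poincaré inequality [23], applied to $e^{-V}$, yields
$$\mathbb E|1-e^{V(\xi)}|=\int|e^{-V}-1|\,\gamma\le\sqrt{\pi/2}\ \mathbb E|\nabla V(\xi)|\le76T.$$
Some point $x$ therefore satisfies $|1-e^{V(x)}|+V(x)-V_*\le77T<1/2$. Thus $|V_*|\le CT$, and (20) gives $|V|\le CT$ on the ball. Evaluation at $z=0$ and $z=-v$ proves (ii).

For (iii), $m$ is injective because $\nabla m=A>0$. Since $p_te^{\Gamma-B}=f(m)\det\nabla m$, the claim is a change of variables. □

## 7 The smoothing inequality

The following proposition contains Theorem 2.2.

**Proposition 7.1.** *Under (14), inequality (3) holds for $0<t\le1$, and $D(0)\le Cd$.*

*Proof.* Let $0<t\le t_1$ and put $\omega(y)=d+|y|^2$. For $0\le s\le1$, the field $\nabla k_s$ is $\beta$-Lipschitz and has mean zero under $q_s$. Together with the equation for $k$, this gives
$$|\nabla k_s|^2\le C\omega,\qquad|k_t-k_0|\le Ct\omega.\tag{21}$$
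By Borell's lemma, $\omega^2$ has integral at most $Cd^2$ under each of $f,p_t,\varrho,q_t$.

**The linear bound.** Concavity and Jensen's inequality give $\mathbb E\log f(X)\le\mathbb E\log f(m(Y))$ and $\mathbb Ek_t(Y)\le\mathbb Ek_t(X)$. So (21) implies
$$D(0)\le D(t)+\mathbb E\Gamma+Ctd.$$
Lemma 6.1(iii) with $S=\mathbb R^d$ gives $\mathbb E\Gamma\le\mathbb EB$. By Proposition 5.1, (6) and (9),
$$D(0)\le C\big(D(t/4)+td\big).\tag{22}$$

It remains to prove $D(0)\le C\Theta$, where $\Theta=D(t/4)+t^2d^2$.

**The size of the local errors.** Put $g=b+t\omega$ and $\Phi(z)=\min\{z,z^2\}$ for $z\ge0$. Note that $\Phi(z+z')\le4\Phi(z)+4\Phi(z')$. The identity
$$\operatorname{tr}H=\operatorname{tr}K-\mathcal Lw_t+\nabla\ell\cdot u$$
and (21) give $g\le Ct(\omega+|u|^2+|\mathcal Lw_t|)$. By (8), $\mathbb E(\mathcal Lw_t)^2\le Q+J/t$. Hence
$$\mathbb E\Phi(g)\le C\big(t^2d^2+tJ+t^2Q\big)\le C\Theta.\tag{23}$$

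Call a random variable $Z$ *controlled* if $\mathbb E(Z-C)_+\le C\Theta$ for some $C=C(\beta)$. This property is preserved by finite sums, positive constant multiples, positive parts, and passing to a smaller variable. A controlled variable exceeds a suitable constant with probability at most $C\Theta$.

By (23) and Proposition 5.1, $g(Y)$ and $B(Y)$ are controlled. With $\phi(r)=r\log r-r+1$, we have
$$r(\log r-1)_++r\min\{1,\log^2r\}+(\sqrt r-1)^2\le C\phi(r).\tag{24}$$
Since $D(t)=\int\phi(p_t/q_t)\,q_t$, the variable $w_t(Y)$ is controlled too.

**Large values of the likelihood ratio.** We claim that $w_0(X)$ is controlled. Write $m=m(Y)$ and $v=\nabla\ell(Y)-\nabla k_0(m)$. Then $t|v|^2\le Cg(Y)$. Lemma 6.1(i), (1) and (21) give
$$
\begin{aligned}
w_0(X)-w_0(m)&\le v\cdot(X-m)+\tfrac\beta2|X-m|^2+b(Y),\\
w_0(m)-\Gamma(Y)&=w_t(Y)+k_t(Y)-k_0(m)\le w_t(Y)+Cg(Y).
\end{aligned}\tag{25}
$$
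The posterior is log-concave with covariance at most $tI$. Borell's lemma and $(z-1)_+\le\min\{z^2,z^4\}$ give
$$\mathbb E|X-m|^4\le Ct^2d^2,\qquad\mathbb E\big[(v\cdot(X-m)-1)_+\mid Y\big]\le C\Phi(t|v|^2).$$
So both left sides of (25) are controlled.

By (23), $b(Y)>1/200$ has probability at most $C\Theta$. Outside this event, $\Gamma(Y)\le C$ by Lemma 6.1(ii). Adding the two lines of (25), we find a constant $M>0$ such that
$$\int_Sf=\Pr(w_0(X)\ge M)\le C\Theta,\qquad S=\{w_0\ge M\}.$$
Apply Lemma 6.1(iii) to this set. It gives $\mathbb E[(\Gamma-B)_+\mathbf 1_{\{m\in S\}}]\le C\Theta$. Now
$$w_0(m)\le M+(\Gamma-B)_+\mathbf 1_{\{m\in S\}}+B+(w_0(m)-\Gamma)_+,$$
so $w_0(m)$ is controlled. The first line of (25) proves the claim. Thus, for a constant $M'>0$,
$$\int f\,(w_0-M')_+\le C\Theta.\tag{26}$$

**The remaining values.** Put $\vartheta=\min\{1,w_0^2\}$. Where $b\le1/200$, Lemma 6.1(ii) and (21) give $|w_0|\le Cg+|w_t|$. Elsewhere $\Phi(g)\ge c$. Hence
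$$\vartheta\le C\Phi(g)+C\min\{1,w_t^2\},$$
and (23), (24) give $\int\vartheta\,p_t\le C\Theta$. By (21) and (24),
$$\int(\sqrt\varrho-\sqrt{p_t})^2\le CD(t)+C\int(k_t-k_0)^2(\varrho+q_t)\le C\Theta.$$
Since $\varrho\le2p_t+2(\sqrt\varrho-\sqrt{p_t})^2$, we obtain $\int\vartheta\varrho\le C\Theta$. Finally,
$$\phi(r)\le C\min\{1,\log^2r\}+Cr(\log r-M')_+.$$
Put $r=f/\varrho$, integrate against $\varrho$, and use (26). This proves $D(0)\le C\Theta$.

Together with (22), this gives (3) for $t\le t_1/4$. By (5) and (14), $D(t_1/4)\le Cd$, so (22) also gives $D(0)\le Cd$. That bound implies (3) for $t_1/4\le t\le1$. □

## 8 The upper bounds

**Reduction of the observations.** Let $f$ be any log-concave density, and let $\varrho$ be centered. If one observation is at most $\varepsilon$, then
$$J(3\sigma^2)\le Cd\,\varepsilon^{2/3}.\tag{27}$$
For $\mathcal O_R$ and $\mathcal O_D$ this follows from $D'=-J/2$ and monotonicity of $J$.

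For $\mathcal O_W$, both outputs have first moments at most $C\sqrt d$. By Borell's lemma, their fourth moments are at most $Cd^2$. Let $Z$ be the distance in an optimal $W_1$ coupling. Then
$$\mathbb EZ^2\le(\mathbb EZ)^{2/3}(\mathbb EZ^4)^{1/3}\le Cd\,\varepsilon^{2/3}.$$
The last inequality in (5) bounds $D(2\sigma^2)$, and (27) follows.

Dilate space by $1/(\sqrt3\sigma)$ and enlarge $\beta$ accordingly. For $L\ge L_0$ we then have $J(1)\le de^{-L/2}$. Proposition 4.2 applies with $L/2$ in place of $L$, and gives
$$W_2(f,\varrho)\le C\sqrt{D(f\|\varrho)/L}+C\sqrt d\,e^{-L/8},\qquad W_2(f,\varrho)\le C\sqrt d/L.\tag{28}$$

**Proof of (2).** An isotropic input satisfies (14) after this dilation. Proposition 7.1 and (10) give a constant $C_1\ge1$ with
$$D(0)\le C_1\big(e^{-Lt/6}D(0)+de^{-L/4}+\min\{td,t^2d^2\}\big).$$
Take $t=6\log(2C_1)/L$, which is at most one for $L\ge L_0$. Since $D(0)$ is finite, the first term can be absorbed. Therefore
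$$D(0)\le C\min\{d/L,\ d^2/L^2\}\le\frac{2Cd^2}{L(d+L)}.$$
The Wasserstein bound follows from (28). The total variation bound follows from Pinsker's inequality and $\mathrm{TV}\le1$.

For $1\le L\le L_0$, it is enough to know that $D(0)\le Cd$ and $W_2(f,\varrho)\le C\sqrt d$. The first is in Proposition 7.1. The second follows from (27) and (5), because convolution with $\gamma_t$ moves a law by at most $\sqrt{td}$. □

**The upper bound in Corollary 2.3.** By (3) and (5),
$$D(f\|\varrho)\le C\big(r^2/t+\min\{td,t^2d^2\}\big).$$
Assume $r>0$. Since $r^2\le2d$, both $t=r/\sqrt{2d}$ and $t=(r^2/(2d^2))^{1/3}$ are admissible. They give the two bounds. □

## 9 A matching family from lattices

### 9.1 One periodic block

Integrals of periodic functions refer to the uniform probability on the torus.

**Lemma 9.1.** *Let $n\ge1$, $R\ge\sqrt n$ and $\delta=n/(128\beta R^2)$. There are a lattice $\Lambda\subset\mathbb R^n$ and continuous $\Lambda$-periodic functions $h,\chi$ such that:*

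*(i) every nonconstant character $e^{i\xi\cdot x}$ of $\mathbb R^n/\Lambda$ has $|\xi|\ge R$;*

*(ii) $0<h\le2$, $\int h=1$, and $\log h(x)-|x|^2/(2\beta)$ is concave;*

*(iii) $0\le\chi\le1$, $\operatorname{Lip}\chi\le22R$, and $\int\chi\,(h-1)\ge\delta/64$.*

*Proof.* Let $v_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball. By the Minkowski–Hlawka theorem [24, Chapter VI], some lattice of covolume $2v_nR^n$ has no nonzero point of length less than $R$. (For $n=1$ this is immediate.) Let $\Lambda$ be $2\pi$ times its dual. Then (i) holds, and $\Lambda$ has covolume $(2\pi)^n/(2v_nR^n)$.

Put $r(x)=\operatorname{dist}(x,\Lambda)$, and let $s_0$ be its median on the torus. Volume comparison gives
$$\frac12\le2v_n^2\Big(\frac{s_0R}{2\pi}\Big)^n\le2\Big(\frac{es_0R}n\Big)^n,\qquad\text{so}\qquad s_0\ge\frac n{4eR}.$$
Put $s_1=(1-\frac1{2n})s_0$. The Voronoi cell of the origin is convex. Scaling its intersection with the ball of radius $s_0$ shows that $\{r\le s_1\}$ has measure at least $\frac12(1-\frac1{2n})^n\ge\frac14$.

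Let $\theta=\delta n/s_0^2$, which is at most $1/\beta$. Define
$$h_0=\exp\Big(\frac\theta2\min\{r^2-s_0^2,\,0\}\Big),\qquad h=\frac{h_0}{\int h_0},\qquad\chi=\min\Big\{1,\frac{(r-s_1)_+}{s_0-s_1}\Big\}.$$
The function $r(x)^2-|x|^2$ is an infimum of affine functions. So $\log h_0-\theta|x|^2/2$ is concave. Also $\frac12\le\int h_0\le1$, which proves (ii).

We have $\operatorname{Lip}\chi\le2n/s_0\le22R$. Both $\chi$ and $h_0$ are nondecreasing functions of $r$. They equal one on $\{r\ge s_0\}$. On $\{r\le s_1\}$ we have $\chi=0$ and $h_0\le e^{-\delta/4}$. The two-copy formula for covariance gives
$$\int\chi\,(h-1)\ge\operatorname{Cov}(\chi,h_0)\ge\tfrac12\cdot\tfrac14\,(1-e^{-\delta/4})\ge\delta/64.\qquad\square$$

### 9.2 Averaging over rotations

A reference with only two derivatives need not have rapid Fourier decay. In high dimension, a random rotation supplies enough decay. Put $\tau=\sigma^2/3$, and let $O$ be a Haar orthogonal matrix.

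**Lemma 9.2.** *Let $\pi$ be $\varrho$, or any posterior of $\varrho$ at noise variance $\tau$. There is $c_1=c_1(\beta,\sigma)>0$ such that*
$$\mathbb E_O|\widehat\pi(O^\top\xi)|^2\le e^{-c_1|\xi|^2}+\epsilon_d,$$
*where $\epsilon_d=Ce^{-cd}$ in general and $\epsilon_d=0$ under (b).*

*Proof.* Under (b), $\pi$ is a mixture of Gaussians with a common covariance at least $(\beta+1/\tau)^{-1}I$. The bound follows.

In general we may assume $d\ge4$. The potential of $\pi$ has Hessian at most $(\beta+1/\tau)I$, so $\sup\pi\le C^d$. Independent samples $X,X'$ from $\pi$ therefore satisfy $|X-X'|\ge c\sqrt d$, except with probability $e^{-d}$.

The left side of the claim equals $\mathbb E\,j(|\xi||X-X'|)$. Here $j$ is the characteristic function of a coordinate on the unit sphere:
$$j(s)=\alpha!\,(2/s)^\alpha\mathsf J_\alpha(s)=\prod_{i\ge1}(1-s^2/z_i^2),\qquad\alpha=d/2-1.$$
The positive zeros $z_i$ of the Bessel function $\mathsf J_\alpha$ exceed $\alpha$ and satisfy $\sum z_i^{-2}=1/(2d)$. Also $|\mathsf J_\alpha|\le1$; see [25]. For $s\le\alpha$, the product gives $j(s)\le e^{-s^2/(2d)}$. For $s\ge\alpha$, Stirling's formula gives $|j(s)|\le C\sqrt\alpha\,(2/e)^\alpha$. These two bounds prove the lemma. □

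### 9.3 Proof of the lower bounds

It suffices to treat $L\ge L_0$. For smaller $L$, use the alternative built for $L_0$ and replace $\kappa$ by $\kappa L_0$. Put
$$n=\min\{d,\lfloor L\rfloor\},\qquad N=\lfloor d/n\rfloor,\qquad R^2=\max\{1,10/c_1\}\,L.$$
Then $\delta\asymp n/L\ge1/L$. Under (a) with $L_0,\kappa$ large, and trivially under (b),
$$e^{-c_1R^2}\le e^{-10L},\qquad2^N\epsilon_d\le e^{-10L}.\tag{29}$$

**A random log-concave input.** Split the first $Nn$ coordinates into blocks $x^{(1)},\dots,x^{(N)}$. Set
$$\mathsf h(x)=\prod_{i\le N}h(x^{(i)}),\qquad\mathsf g(x)=\sum_{i\le N}\chi(x^{(i)}).$$
Let $z$ be a uniform shift on the product torus, independent of $O$. Define
$$f_{O,z}(x)=Z^{-1}\varrho(x)\,\mathsf h(Ox+z),$$
where $Z$ normalizes the mass. This density is log-concave by (1) and Lemma 9.1(ii). Averaging over $z$ gives $\mathbb EZ=1$. Let $\mathbb E^*[\,\cdot\,]=\mathbb E[Z\,\cdot\,]$ be the size-biased expectation over $(O,z)$.

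**Its output.** The output density at time $\tau$ is $q_\tau(y)Z_y/Z$, where $Z_y$ is the integral of $\mathsf h(Ox+z)$ against the reference posterior at $y$. We have $\int h=1$ and $\int h^2\le2$. Parseval's identity in $z$ and Lemma 9.2 give
$$\mathbb EZ_y^2\le\sum_\xi|\widehat{\mathsf h}(\xi)|^2\big(e^{-c_1|\xi|^2}+\epsilon_d\big)\le(1+e^{-c_1R^2})^N+2^N\epsilon_d.$$
By Jensen's inequality, applied to each of the two terms below, and (29),
$$
\begin{aligned}
\mathbb E^*D(f_{O,z}*\gamma_\tau\|q_\tau)&=\mathbb E\int Z_y\log Z_y\,q_\tau-\mathbb EZ\log Z\\
&\le\log\int\mathbb EZ_y^2\,q_\tau\le2de^{-10L}.
\end{aligned}\tag{30}
$$

**Its separation from the reference.** Put
$$\mathcal T=\int\mathsf g(Ox+z)\,(f_{O,z}-\varrho)(x)\,dx\le N.$$
Averaging over $z$ gives
$$\mathbb E^*\mathcal T=N\int\chi h-\sum_\xi\widehat{\mathsf g}(\xi)\overline{\widehat{\mathsf h}(\xi)}\ \mathbb E_O|\widehat\varrho(O^\top\xi)|^2.$$
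The zero frequency contributes $N\int\chi$ to the sum. Every other frequency of $\mathsf g$ lies in a single block. By Cauchy–Schwarz, Lemma 9.2 and (29), these contribute at most $2Ne^{-10L}$ in absolute value. Hence $\mathbb E^*\mathcal T\ge N\delta/100$ for large $L_0$.

By (30), the output entropy exceeds $de^{-8L}$ with size-biased probability at most $2e^{-2L}$. We can therefore fix $(O,z)$ so that $f_0=f_{O,z}$ satisfies
$$D(f_0*\gamma_\tau\|q_\tau)\le de^{-8L},\qquad\mathcal T\ge N\delta/200.$$

**Exact isotropy.** Let $f_0$ have mean $\mu$ and covariance $\Sigma$, with eigenvalues $\lambda_i$. Let $f\in\mathcal C_d$ be its image under $x\mapsto\Sigma^{-1/2}(x-\mu)$. Comparing the means and standard deviations of the outputs in an eigenbasis of $\Sigma$ gives
$$
\begin{aligned}
W_2(f,f_0)^2&\le|\mu|^2+\sum_i(\sqrt{\lambda_i}-1)^2\\
&\le|\mu|^2+C\sum_i\big(\sqrt{\lambda_i+\tau}-\sqrt{1+\tau}\big)^2\\
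&\le CW_2(f_0*\gamma_\tau,q_\tau)^2\le Cde^{-8L}.
\end{aligned}
$$
Thus $W_2(f*\gamma_\tau,q_\tau)^2\le Cde^{-8L}$. By (5) and monotonicity of $J$, both $D(2\tau)$ and $J(3\tau)$ are at most $Cde^{-8L}$. So all three observations of $f$ are at most $\varepsilon$.

The test function $\mathsf g(Ox+z)$ takes values in $[0,N]$ and is $22R\sqrt N$-Lipschitz. Since $d\le2NL$, replacing $f_0$ by $f$ changes $\mathcal T$ by at most $CNLe^{-4L}\le N\delta/400$. Therefore
$$\mathrm{TV}(f,\varrho)\ge\frac\delta{400}\asymp\frac d{d+L},\qquad W_2(f,\varrho)\ge\frac{c\sqrt N\delta}R\asymp\frac{\sqrt{dn}}{L^{3/2}}\asymp\frac d{L\sqrt{d+L}}.$$
For large $L_0$, the exponential term in (28) is less than half of this Wasserstein lower bound. Hence (28) gives $D(f\|\varrho)\ge cd^2/(L(d+L))$. This completes the proof of Theorem 2.1. □

**Sharpness in Corollary 2.3.** Take $\varrho=\gamma$, $\beta=\sigma=1$, and $C\ge2$ in (2). Given $0<r\le\sqrt d$, choose $L\ge1$ with $r=Cd/(L\sqrt{d+L})$. The alternative of Theorem 2.1 has $W_2(f,\gamma)\le r$ and $D(f\|\gamma)\ge cd^2/(L(d+L))$. The last quantity is comparable to $\sqrt d\,r$ when $d\ge L$, and to $(dr^2)^{2/3}$ when $d\le L$. □

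## 10 Removing moment normalization

*Proof of Corollary 2.4.* Translate both laws so that $\varrho$ is centered, and use the reduction of Section 8. If $L\le L_0$, the bound $W_2\le C\sqrt d$ proved there used no moment hypothesis. If $L\ge L_0$ and $d\ge L$, the Wasserstein bound is the second part of (28). In both cases the total variation bound is trivial.

Let $L\ge L_0$ and $d\le L$. After the dilation, (5) gives $W_2(p_1,q_1)^2\le CLe^{-L/2}$. The means of $p_1$ and $q_1$ differ by at most $W_2(p_1,q_1)$, and so do their standard deviations in every direction. Subtract the common noise covariance and use (4). For large $L_0$ this gives (14), which was the only moment hypothesis in the proof of (2). All three bounds follow.

For the entropy assertion, $L\ge L_0$ is needed in addition to $d\le L$, and the corollary is to be read with that threshold. The example following its statement shows that the threshold cannot be dropped, even when $d=1$. □
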